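# Cyclic Proofs with Lemmas for String Logic Have Exactly the Strength of Primitive Recursive Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cyclic proofs of unsatisfiability for the quantifier-free logic of word equations, regular membership and linear length constraints, over an alphabet of at least two letters. Such a proof unfolds strings, matches letters, and links leaves back to earlier nodes. We allow lemmas, through case splits and generalisation, but every node remains a quantifier-free string formula. Satisfiability in this logic was recently shown to be undecidable, so some unsatisfiable formulas have no such proof. We determine which formulas do. A formula has a cyclic refutation if and only if primitive recursive arithmetic (PRA) proves that it is unsatisfiable. The same formulas are refuted by induction on existential string formulas. Consequently, cyclic proofs reproduce every UNSAT answer of any solver whose soundness is provable in PRA, and adding primitive recursive string functions with their defining equations refutes no further formula of the original logic. We also show that no fixed number of progress measures per node suffices. We give no bound on the size of refutations.

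**Keywords:** String logic · Word equations · Cyclic proofs · Induction · Primitive recursive arithmetic

## 1 Introduction

Programs that handle text give rise to constraints mixing word equations, regular membership and arithmetic on lengths. A verifier relies on a string solver to show that such constraints have no solution. For word equations alone this is decidable, by Makanin's theorem [23]. Practical solvers, however, mostly split and unfold variables, and this process can run forever when a variable occurs several times.

Le [17] proposed to close the infinite branches with *cyclic proofs*. A string is treated as an inductive predicate, the solver unfolds it, and a leaf is linked back to an interior node by weakening and substitution. That paper asks, in effect, how far the method can go. It studies restricted equations and suggests adding recursive string functions to gain completeness.

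Later work gave decision procedures for further fragments [1,18,21] and found constraints that particular calculi cannot refute [11]. The full logic is now known to be undecidable [10,24]. Hence no calculus with checkable proofs is complete for it. This leaves open what cyclic proofs can prove. They might be confined to a few tame fragments, since their nodes have no quantifiers, no multiplication and no means of counting letters.

In this work, we answer the question for the whole logic. Our calculus has unfolding, matching, linear arithmetic and back-links. It also lets case splits and generalisation be used anywhere, so that lemmas can be stated and proved. We show that it refutes a formula exactly when PRA proves the formula unsatisfiable.

The difficult direction has three steps. First, a formula without a cyclic refutation has a solution in a possibly nonstandard model of existential induction on strings. Second, the lengths in any such model carry a definable multiplication and satisfy $\Sigma_1$-induction. Here we adapt the recent undecidability constructions, and must verify them without any multiplication to reason with. Third, a solution in the model can be replaced by one that this arithmetic can code.

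**Contributions.** For any alphabet of at least two letters:

- We characterise the formulas that have cyclic refutations with lemmas, both by PRA and by an explicit induction scheme (Theorem 1).
- We deduce that the calculus subsumes every solver that is provably sound in PRA, and that primitive recursive string functions can be eliminated from refutations (Corollaries 1 and 2).
- We construct an unsatisfiable formula with no cyclic refutation, and show that no bound on the number of progress measures suffices (Corollary 3 and Theorem 2).

## 2 Preliminaries

### 2.1 String Logic

**Syntax.** Fix a finite alphabet $\Sigma$ containing distinct letters $a$ and $b$. The symbols $c,c'$ range over $\Sigma$. String terms are built from variables, $\epsilon$ and letters by concatenation. Integer terms are built from integer variables, constants and lengths $|t|$ by $+$ and $-$. The atoms are

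- equations between string terms;
- equations and inequalities between integer terms;
- $\mu(t)=f$, where $\mu:\Sigma^*\to F$ is a morphism to a finite monoid and $f\in F$.

A *formula* is a Boolean combination of atoms. A regular membership constraint is a disjunction of atoms of the third kind. Minima, maxima and remainders by constants can be removed using extra variables. An *existential formula* is a formula preceded by existential quantifiers. Existential formulas never occur in cyclic proofs.

**Semantics.** String variables range over $\Sigma^*$ and integer variables over $\mathbb Z$. Coding words as finite sequences, we write $\mathrm{Sat}(\varphi)$ for the arithmetical $\Sigma_1$ sentence saying that $\varphi$ has a solution, and $\mathrm{Unsat}(\varphi)$ for its negation.

### 2.2 Normalized Form

A *normalized system* is a conjunction of equations $x=yz$ and $x=c$, atoms $\mu(x)=f$, and linear constraints on lengths and integer variables. Every formula is equivalent to an existentially quantified disjunction of normalized systems. To see this, name all subterms, represent $\epsilon$ by a variable of length 0, and remove disequations by

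$$s\ne t\iff |s|\ne|t|\ \lor\ \bigvee_{c\ne c'}\exists p,s',t'\,(s=pcs'\land t=pc't').\tag{1}$$

### 2.3 Fragments of Arithmetic

We write $\mathrm{EA}$ for $I\Delta_0+\exp$, and $I\Sigma_1$ for arithmetic with $\Sigma_1$-induction. The latter proves the least number principle for $\Sigma_1$ formulas; see [12] for background. We use the following published results.

- **(F1)** $I\Sigma_1$ and PRA prove the same $\Pi_2$ sentences, and their witnesses are provably primitive recursive [25].
- **(F2)** In EA, every $\Sigma_1$ formula is provably equivalent to a Diophantine one [9].
- **(F3)** Over the axioms for the nonnegative part of a discretely ordered ring, induction for existential formulas with parameters is equivalent to $I\Sigma_1$ (Kaye [16]).
- **(F4)** For each fixed $d$, $\mathrm{RCA}_0$ proves Dickson's lemma: every infinite sequence in $\mathbb N^d$ has $i<j$ with $v_i\le v_j$ [29]. Moreover, $\mathrm{WKL}_0$ is conservative over $I\Sigma_1$ for arithmetical sentences [30].
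- **(F5)** $I\Sigma_1$ proves $\Sigma_2$-reflection for EA [20]. So it proves $\mathrm{Con}(\mathrm{EA}+\vartheta)$ for each of its $\Pi_2$ theorems $\vartheta$.

Let $D_d$ be the following $\Pi_2$ sentence: for every $m$ there is $L$ such that every sequence $v_0,\dots,v_L\in\mathbb N^d$, with the entries of $v_i$ at most $2^{(i+m)^2}$, has $i<j$ with $v_i\le v_j$. By (F4) and König's lemma for bounded trees, $I\Sigma_1\vdash D_d$ for each $d$.

## 3 Illustrative Example

Consider this variant of the running example of [17]:
$$\varphi_1\ \equiv\ abs=sba\ \land\ |s|=2n .$$
Unfold $s$. Matching letters closes every case except $s=at$, which gives $bat=tba$. Now unfold $t$. The case $t=\epsilon$ contradicts $|s|=2n$, and the only other surviving case is $t=bs'$. There we obtain
$$abs'=s'ba\ \land\ |s'|=2(n-1).$$
This is $\varphi_1$ under the substitution $[s'/s,\ (n-1)/n]$, so we link back to the root. The measure $|s|$ decreases around the cycle, and the refutation is complete.

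Now consider
$$\varphi_2\ \equiv\ x\,z\,b\,y\,x=y\,x\,x\,w\ \land\ w\in a^* .$$
It is unsatisfiable because the left side contains more $b$'s than the right. The logic has no term for this count, and unfolding $x$ lengthens the equation. The counting argument is nevertheless a proof in PRA. By Theorem 1 below, $\varphi_2$ has a cyclic refutation that mentions only concatenation, lengths and regular constraints.

## 4 The Calculus

### 4.1 Rules

The *axioms* are the following universal sentences.

- *Monoid:* concatenation is associative with unit $\epsilon$.
- *Length:* $|\epsilon|=0$, $|c|=1$, $|xy|=|x|+|y|$ and $|x|\ge0$.
- *Match:* $cx=cy\to x=y$, and $cx\ne c'y$ for $c\ne c'$.
- *Membership:* for each $\mu$, every string has exactly one $\mu$-value, $\epsilon$ and the letters have their given values, and $\mu(xy)=\mu(x)\mu(y)$.

Write $\Gamma\vdash_0\psi$ if $\Gamma$ entails $\psi$ in linear integer arithmetic with all string symbols left uninterpreted. This relation is decidable.

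A *pre-proof* is a finite tree. Each node is labelled with a finite set $\Gamma$ of formulas, read conjunctively. It also carries a finite set of integer terms, its *measures*. Each node follows one of these rules.

| Rule | Children of $\Gamma$ | Condition |
|---|---|---|
| Close | none | $\Gamma\vdash_0\bot$ |
| Axiom | $\Gamma,\alpha$ | $\alpha$ is an instance of an axiom |
| Case | $\Gamma,\psi$ and $\Gamma,\neg\psi$ | $\psi$ is a formula |
| Unfold | $\Gamma,t=\epsilon$ and $\Gamma,t=cx$ for each $c$ | $x$ is not in $\Gamma$, $t$ or the node's measures |
| Generalise | $\Delta$ | $\Gamma\vdash_0\Delta\theta$ for a substitution $\theta$ |
| Link | none | a back-link leads to an interior node labelled $\Gamma$ |

### 4.2 Progress

Consider a tree edge or back-link leaving a node labelled $\Gamma$. Let $\theta$ be its substitution, which is the identity except at Generalise. There is an *arc* from a measure $m$ of the source to a measure $m'$ of the target if $\Gamma\vdash_0 m'\theta\le m$. The arc is *strict* if $\Gamma\vdash_0 0\le m'\theta<m$.

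**Definition 1.** A *cyclic refutation* of $\Gamma$ is a pre-proof with root $\Gamma$ in which every infinite path has a tail carrying a chain of arcs, infinitely many of them strict.

This is the usual global trace condition [5], and it is decidable [19]. So cyclic refutations can be checked mechanically.

### 4.3 Existential Induction

**Definition 2.** The first-order theory $\mathrm{SI}$ consists of the axioms of Section 4.1 and the following.

- The integers form an ordered abelian group with least positive element 1.
- Every string is $\epsilon$ or has the form $cx$.
- (Min) Every nonempty set of nonnegative integers defined by an existential formula with parameters has a least element.

**Theorem 1.** For every formula $\varphi$, the following are equivalent.

1. $\varphi$ has a cyclic refutation.
2. $\varphi$ has no solution in any model of $\mathrm{SI}$.
3. $\mathrm{PRA}\vdash\mathrm{Unsat}(\varphi)$.

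From now on, *definable* means definable by an existential formula with parameters. By (Min), we may choose a minimal counterexample whenever the counterexamples form a definable set. Applying (Min) to $N-n$, we see that a nonempty definable set bounded above by $N$ has a largest element. This gives induction for definable sets, on all nonnegative integers or on an interval $[0,N]$.

Write $s\preceq t$ for $\exists x\,(t=sx)$.

**Lemma 1.** The following hold in every model of $\mathrm{SI}$.

(a) If $|x|=0$ then $x=\epsilon$. If $0\le n\le|x|$ then $x$ has a prefix of length $n$.

(b) If $pq=p'q'$ and $|p|=|p'|$, then $p=p'$ and $q=q'$. Hence, of two prefixes of a string, the shorter is a prefix of the longer.

(c) Equivalence (1) holds, and so does the reduction to normalized systems.

(d) For every $n\ge0$ there is $Z\in a^*$ of length $n$. Every nonempty suffix of such a $Z$ begins with $a$.

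Here $Z\in a^*$ means $\mu(Z)=1$, for the morphism to $(\{0,1\},\cdot)$ sending $a$ to 1 and the other letters to 0.

*Proof.* (a) The first claim follows by unfolding $x$. The second follows by induction on $n$, unfolding the remaining suffix.

(b) Take a counterexample with $|p|$ least. By (a), $|p|>0$. Unfolding $p,p'$ and matching gives a smaller counterexample.

(c) For distinct strings of equal length, take a longest common prefix and unfold the two remainders. The converse follows from (b) and Match.

(d) Use induction on $n$. A suffix of $Z$ has $\mu$-value 1, so it cannot begin with another letter. ∎

For a model $N$ of $I\Sigma_1$, let $W(N)$ consist of the integers of $N$ and the words coded in $N$. Existential formulas over $W(N)$ are $\Sigma_1$ over $N$, so $W(N)\models\mathrm{SI}$. The formula $\varphi$ has a solution in $W(N)$ exactly when $N\models\mathrm{Sat}(\varphi)$.

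## 5 Correctness

### 5.1 Soundness

**Proposition 1.** If $\varphi$ has a cyclic refutation with at most $k$ measures per node, then $\mathrm{EA}+D_{2^k+2}\vdash\mathrm{Unsat}(\varphi)$.

*Proof.* Fix the refutation, with nodes $0,\dots,r$, and argue in EA. A *configuration* is a node together with an assignment, to the variables of the refutation, that satisfies the node's label.

The axioms are provable in EA. So is each of the finitely many $\vdash_0$-facts used, since naming uninterpreted subterms reduces it to a true sentence of Presburger arithmetic. Hence no configuration sits at a Close leaf, and every configuration has an explicit successor along an edge. Unfold assigns the tail of $t$ to $x$, Generalise evaluates $\theta$, and the other rules keep the assignment.

Let the size of an assignment be one plus the sum of its lengths and absolute values. Each step multiplies the size by at most a constant. A solution of $\varphi$ therefore yields configurations $C_0,C_1,\dots$, with $C_i$ an elementary function of $i$. Give a measure $m$ the value $\max(m,0)$. Values do not increase along arcs, and they decrease along strict arcs.

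The *summary* of a nonempty path records its end nodes, which of their measures are joined by a chain of arcs, and which by a chain containing a strict arc. The summaries form a finite list, closed under extension by an edge. EA verifies this finite fact. By induction on $j$, it then proves that for $i<j$ the values at $C_i$ and $C_j$ obey a summary on the list.

Consider a listed summary of a closed path at a node $p$, viewed as a directed graph on the measures of $p$. Repeating the path forever and applying Definition 1 shows that this graph has a simple cycle with a strict arc. This is again a finite fact about the list. The sum of the measures on that cycle decreases along the path.

Let $v_i\in\mathbb N^{2^k+2}$ consist of $p$ and $r-p$, where $p$ is the node of $C_i$, followed by all subset sums of its measure values, padded with zeros. If $i<j$ and $v_i\le v_j$, then the two nodes agree. Some subset sum then decreases, which is a contradiction. The entries of $v_i$ are at most $2^{(i+m)^2}$ for a suitable $m$, so the sequence contradicts $D_{2^k+2}$. ∎

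### 5.2 From Induction to Cycles

**Proposition 2.** If $\varphi$ has no cyclic refutation, then it has a solution in a model of $\mathrm{SI}$.

*Proof.* Add countably many constants of both sorts. For a set $H$ of universal sentences, an *$H$-refutation* is a cyclic refutation whose Axiom steps may also use instances of $H$. Call $H$ *irrefutable* if the empty label has no $H$-refutation.

We use one construction repeatedly. Suppose that $H\cup\{\chi(\bar d)\}$ is refutable, where $\chi$ is quantifier-free and the constants $\bar d$ do not occur in $H$. Turn $\bar d$ into new variables and add $\chi$ to every label. No substitution changes these variables, so all rules, links and arcs remain valid. Steps that introduced $\chi$ become trivial Generalise steps. The result is an $H$-refutation of $\chi$.

In particular, $\{\varphi(\bar d)\}$ is irrefutable. We claim that a finite irrefutable $H$ can be extended, irrefutably, in each of three ways.

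(i) For a closed formula $\psi$, we can add $\psi$ or $\neg\psi$.

(ii) For a closed string term $t$, we can add $t=\epsilon$ or some $t=cd$ with $d$ new.

(iii) For a formula $\psi(n,\bar x)$, we can add either
$$\forall n,\bar x\ \neg(0\le n\land\psi(n,\bar x))\tag{2}$$
or, with new constants $e,\bar d$,
$$0\le e\land\psi(e,\bar d)\qquad\text{and}\qquad\forall n,\bar x\ \neg(0\le n<e\land\psi(n,\bar x)).\tag{3}$$

Claims (i) and (ii) follow from the construction above, using Case and Unfold respectively.

For (iii), suppose that both extensions are refutable. Let $\chi$ be $0\le e\land\psi(e,\bar d)$. In the refutation using (3), turn $e,\bar d$ into variables, add $\chi$ to every label, and add $e$ to every set of measures. Replace each use of the universal sentence in (3), at terms $(m,\bar t)$, by a Case step on that instance. Where the instance holds, the proof continues as before. Where it fails, we have $0\le m<e$ and $\psi(m,\bar t)$. There we generalise to $\chi$ by $[m/e,\bar t/\bar d]$ and link to the root.

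Every edge now has an arc from $e$ to $e$, and the new Generalise edges have a strict one. An infinite path either takes these edges infinitely often or eventually follows the old refutation. In both cases Definition 1 is satisfied. So $\chi$ has an $H$-refutation $\pi$.

Next take the refutation using (2), and replace each use of (2) by a Case step. Where the instance fails, generalise to $\chi$ and append a copy of $\pi$. This refutes $H$, a contradiction.

Starting from $\{\varphi(\bar d)\}$, carry out all the countably many tasks (i)–(iii). The union $H_\infty$ is irrefutable, because refutations are finite. It decides every closed formula, so it contains every closed instance of its own sentences and of the axioms. No finite set of its closed formulas satisfies the condition of Close.

By compactness these formulas have a model whose integers form an ordered abelian group with least positive element 1. Take the substructure of values of closed terms. It satisfies the axioms and $H_\infty$, including $\varphi(\bar d)$. It satisfies the unfolding axiom by (ii), and (Min) by (iii). ∎

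### 5.3 Multiplication

Fix a model $\mathfrak M$ of $\mathrm{SI}$, and let $N$ be its set of nonnegative integers.

**Proposition 3.** There is an existential formula $\mathrm{Mul}(x,y,z)$, independent of $\mathfrak M$, that defines a total operation on $N$ with $x\cdot0=0$ and $x\cdot(y+1)=x\cdot y+x$. With this operation, $N\models I\Sigma_1$.

The plan of the definition follows Mansutti and Starchak [24]: words with three periods, three tests that isolate the Tribonacci orbit, and then scaling and divisibility. Their argument takes place in the standard integers. Here the orbits may have nonstandard length, and neither products nor matrix powers are available. We therefore arrange the formulas so that every property follows from one-step rules and (Min).

For an integer triple $u$, let $\|u\|=u_1+u_2+u_3$. Triples are ordered componentwise, and $\bar h=(h,h,h)$. The invertible linear map $\rho_i$ replaces $u_i$ by $\|u\|$. Coordinate $i$ is *dominant* if $u_i$ exceeds the sum of the other two.

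**Three periods.** Define $G(u,h)$ to hold if $h\ge1$ and there are strings $Z,U,A_1,A_2,A_3$ with the following properties. First, $Z\in a^*$ and $|Z|=6h-6$. Second, for some enumeration $W_1,W_2,W_3$ of
$$bbaaaa\,Z,\qquad bbabaa\,Z,\qquad bbaaba\,Z,$$
we have, for $j=1,2,3$,
$$UW_j\preceq A_jU,\qquad bb\preceq Ubb,\qquad |A_j|=3(\|u\|-u_j),\qquad |U|=3(\|u\|-3h).\tag{4}$$
This is an existential formula, and it is invariant under permuting the coordinates of $u$.

**Lemma 2.** Let $h\ge1$.

(a) $G(\bar h,h)$ holds, and $G(u,h)$ implies $G(\rho_iu,h)$.

(b) $G(u,h)$ implies $u\ge\bar h$. If also $u\ne\bar h$, then some coordinate $i$ is dominant and $G(\rho_i^{-1}u,h)$ holds.

*Proof.* (a) For $\bar h$, take $U=\epsilon$ and $A_j=W_j$.

For $\rho_iu$, take $U'=A_iU$ and $A_i'=A_i$, with $A_j'=A_iA_j$ for $j\ne i$. The length conditions are immediate. Since $U\preceq UW_i\preceq A_iU$, we have
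$$U'W_i\preceq A_iA_iU=A_i'U',\qquad U'W_j\preceq A_iA_jU\preceq A_iA_jA_iU=A'_jU'\quad(j\ne i).$$
Also $bb\preceq Ubb\preceq UW_i\preceq U'$.

(b) The words $W_j$ are distinct and have length $6h$. Each nonempty proper suffix of $W_j$ begins with $a$ or $ba$. Consequently:

$(*)$ If $PW_j$ and $Qbb$ are prefixes of one string and $|P|<|Q|$, then $|Q|\ge|P|+6h$.

Take witnesses for $G(u,h)$. By (4), each $|A_j|\ge6h$. Let $A_i$ be a shortest of the three.

Suppose first that $|A_i|>|U|$. Apply $(*)$ to the prefixes $UW_j$ and $A_jbb$ of $A_jUbb$. It gives $|A_j|\ge|U|+6h$ for every $j$. On the other hand, (4) gives $\sum_j|A_j|=2|U|+18h$. So $U=\epsilon$ and every $|A_j|=6h$, which means $u=\bar h$.

Suppose now that $|A_i|\le|U|$. Both $A_i$ and $U$ are prefixes of $A_iU$, so $U=A_iU'$. Cancelling $A_i$ in (4) gives
$$U'W_i\preceq U=A_iU'.$$
In particular $U'bb\preceq U$, and hence $bb\preceq U'bb$.

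For $j\ne i$ we have $A_i\preceq U\preceq A_jU$, so $A_j=A_iA_j'$ for some $A'_j$. Cancelling $A_i$ gives $U'W_j\preceq A_j'U$. If $A_j'=\epsilon$, then $U'W_i$ and $U'W_j$ are both prefixes of $U$, which is impossible. So $(*)$ applies to the prefixes $U'W_j$ and $A_j'U'bb$ of $A_j'U$. It gives $|A_j'|\ge6h$, and therefore $U'W_j\preceq A_j'U'$.

Thus $U'$, $A_i$ and the $A_j'$ witness $G(u',h)$ for $u'=\rho_i^{-1}u$. Moreover $3h\le\|u'\|<\|u\|$.

A counterexample to $u\ge\bar h$ with $\|u\|$ least is now impossible, since $u'\ge\bar h$ implies $\rho_iu'\ge\bar h$. Finally, $u'_i>0$ says that $i$ is dominant in $u$. ∎

**One orbit.** Define linear maps by
$$\begin{aligned}T(p,q,r)&=(q,\ r,\ p+q+r),\\ Q_1(p,q,r)&=(3p+q-r,\ 2q-p,\ 2r-q),\\ Q_2(p,q,r)&=(2p-2q+r,\ p+3q-r,\ 2r-p).\end{aligned}$$
Direct calculation shows that $Q_1$ and $Q_2$ commute with $T$, and that $Q_1\bar h=\rho_1\bar h$ and $Q_2\bar h=\rho_2\bar h$. Up to permuting coordinates, $T$ is $\rho_1$ and $T^{-1}$ is $\rho_3^{-1}$. Let
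$$O_h=\{u: G(u,h)\land G(Q_1u,h)\land G(Q_2u,h)\}.$$

**Lemma 3.** Let $h\ge1$.

(a) $O_h=\{\bar h\}\cup TO_h$.

(b) For $u\in O_h$ we have $2\|Tu\|>3\|u\|$. For distinct $u,u'\in O_h$, either $Tu\le u'$ or $Tu'\le u$.

(c) If $D$ is definable, $\bar h\in D$ and $T(D\cap O_h)\subseteq D$, then $O_h\subseteq D$.

(d) $\|u\|$ is unbounded on $O_h$.

*Proof.* (a) The inclusion $\supseteq$ follows from Lemma 2(a).

Conversely, let $u=(p,q,r)\in O_h$ with $u\ne\bar h$. Put $v=Q_1u$ and $w=Q_2u$. All three triples are positive, so
$$p<2q,\qquad p<2r,\qquad 2q<2p+r.$$
The first two inequalities exclude $p>q+r$, and the third excludes $q>p+r$. By Lemma 2(b), $r>p+q$. It follows that
$$v_3-v_2=(r-p-q)+w_1>0,\qquad w_3-w_2=3(r-p-q)+p>0,$$
$$v_1-v_2-v_3=4p-3r<0,\qquad w_1-w_2-w_3=2p-5q<0.$$
For the last line we used $r>p+q>3p/2$ and $p<2q$.

So neither $v$ nor $w$ equals $\bar h$, and neither has coordinate 1 or 2 dominant. By Lemma 2(b), the triples $T^{-1}u$, $T^{-1}v$ and $T^{-1}w$ all satisfy $G(\cdot,h)$. By commutation, $T^{-1}u\in O_h$.

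(b) By (a), $u_1\le u_3$. Hence $2\|Tu\|-3\|u\|=u_2+u_3-u_1>0$.

For the second claim, take a counterexample with $\|u\|+\|u'\|$ least. If $u=\bar h$, then $u'=Tu''$ with $u''\ge\bar h$, so $Tu\le u'$. The case $u'=\bar h$ is symmetric. Otherwise the claim holds for $T^{-1}u$ and $T^{-1}u'$ by minimality, and $T$ preserves the order.

(c) Given $u\in O_h$, choose $u'\in D\cap O_h$ with $\|u'\|\le\|u\|$ as large as possible. If $u'\ne u$, then (b) gives $Tu'\le u$, contradicting maximality.

(d) Otherwise there would be an element with $\|u\|$ largest, contradicting (a) and (b). ∎

**Lemma 4.** There is a definable total function $y\circ u$, for $y\in N$ and $u\in O_1$, with $0\circ u=0$ and $(y+1)\circ u=y\circ u+\|u\|$.

*Proof.* For $y\ge2$, define
$$S(y,u,w)\iff u\in O_1\ \land\ w\in O_y\ \land\ u+w\in O_{y+1}\ \land\ 2u\le w.$$
This holds for $(u,w)=(\bar1,\bar y)$, and it is preserved when $T$ is applied to both $u$ and $w$. By Lemma 3(c), every $u\in O_1$ satisfies $S(2,u,2u)$, and for each $y\ge2$ it has a $w$ with
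$$S(y,u,w)\land S(y+1,u,u+w).\tag{5}$$

Given $y$ and $w$, there is at most one $u$ with $S(y,u,w)$. Indeed, $2\|w\|<2\|u+w\|\le3\|w\|$, and by Lemma 3(b) at most one element of $O_{y+1}$ lies in this range.

Given $y$ and $u$, there is also at most one $w$. Otherwise, by Lemma 3(b), we have $S(y,u,w)$ and $S(y,u,w')$ with $\|w\|<\|w'\|$. Let
$$D=\{v:\ \|v\|\le\|w\|\ \lor\ \exists u'\,(S(y,u',v)\land\|u'\|>\|u\|)\}.$$
Then $\bar y\in D$. For $v\in D\cap O_y$ there are three cases.

- If $\|v\|<\|w\|$, then $Tv\le w$, so $Tv\in D$.
- If $\|v\|=\|w\|$, then $v=w$, and $Tu$ witnesses $Tv\in D$.
- Otherwise $v$ has a witness $u'$, and $Tu'$ witnesses $Tv\in D$.

By Lemma 3(c), $w'\in D$. This gives $u'\ne u$ with $S(y,u',w')$, contradicting the previous paragraph.

Set $0\circ u=0$ and $1\circ u=\|u\|$. For $y\ge2$, set $y\circ u=\|w\|$, where $w$ is the unique triple with $S(y,u,w)$. The recurrence follows from $S(2,u,2u)$ and (5). ∎

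A total definable function may be used inside existential formulas, by naming its values. By induction, $y\circ u$ is nonnegative and monotone in $y$.

*Proof of Proposition 3.* For $d\ge1$, write $d\mid n$ for $G((d+2n,d,d),d)$. Lemma 2 gives three rules:

- $d\mid0$;
- $d\mid n$ implies $n\ge0$ and $d\mid n+d$;
- $d\mid n$ and $n\ne0$ imply $d\mid n-d$.

For $x,y\in N$ and an integer $z$, let $\mathrm{Mul}(x,y,z)$ say that there are $u,u'\in O_1$ with
$$x\le\|u'\|,\qquad \mathrm{abs}(z)+y\circ u'<\|u\|,\qquad (\|u\|+x)\mid(y\circ u+z).$$

If $\mathrm{Mul}(x,0,z)$ holds, then $z=0$ by the divisibility rules. If $\mathrm{Mul}(x,y+1,z)$ holds, then $\mathrm{Mul}(x,y,z-x)$ holds with the same $u,u'$. Indeed, the second condition is preserved because $x\le\|u'\|$. The dividend is positive, so we may subtract the divisor from it. Taking a counterexample with $y$ least now shows that $z$ is determined by $x$ and $y$.

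For existence, fix $x$ and $y_0$. By Lemma 3(d), choose $u'$ with $\|u'\|\ge x$, and then $u$ with $\|u\|>2(y_0\circ u')$. By induction on $y$, there is $z$ with
$$0\le z\le y\circ u'\qquad\text{and}\qquad(\|u\|+x)\mid(y\circ u+z).$$
The induction step replaces $z$ by $z+x$. At $y=y_0$ this gives $\mathrm{Mul}(x,y_0,z)$.

So Mul defines a total operation on $N$ satisfying the stated recursion. Every existential formula of $(N,+,\cdot,\le)$ is therefore definable in $\mathfrak M$ and obeys induction. The usual quantifier-free inductions give the laws of a discretely ordered commutative semiring. By (F3), $N\models I\Sigma_1$. ∎

### 5.4 Coding a Solution

We do not know that the strings of $\mathfrak M$ are coded in $N$. To say that a code spells a given string requires a universal quantifier, so (Min) does not apply. We avoid this by cutting a solution into blocks with only finitely many different values.

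**Proposition 4.** If $\varphi$ has a solution in $\mathfrak M$, then $N\models\mathrm{Sat}(\varphi)$.

*Proof.* By Lemma 1(c), applied in both $\mathfrak M$ and $W(N)$, we may assume that $\varphi$ is a normalized system. Let $\sigma$ be its solution, and put $n_x=|\sigma(x)|$.

By (F2) and Proposition 3, every $\Sigma_1$ relation of $N$ is definable in $\mathfrak M$. We may therefore use induction on existential formulas that mix such relations with string atoms.

*Blocks.* Work first inside $N$. Form the finite graph with vertices $(x,i)$ for $0\le i\le n_x$. For each equation $x=yz$, join $(y,i)$ to $(x,i)$ and join $(z,i)$ to $(x,n_y+i)$. Call a vertex *marked* if it is connected to some $(x,0)$ or $(x,n_x)$. A *block* of $x$ is an interval between consecutive marked positions of $x$.

For an equation $x=yz$, the position $(x,n_y)$ is marked. The blocks of $x$ are thus the blocks of $y$ followed by the translated blocks of $z$. These correspondences generate an equivalence relation on blocks. All these constructions are available in $I\Sigma_1$.

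Every block is equivalent to the first block of some variable. To see this, follow a path from its left endpoint to an end of a variable, and carry the block along. The only step that can fail goes from $(x,n_y)$ to $(y,n_y)$ for an equation $x=yz$. At that point the block corresponds to the first block of $z$. If no step fails, the path ends at a left end, since the block still lies to its right.

For a block $B$, let $y(B)$ be the least variable, in a fixed order, whose first block is equivalent to $B$.

*Values.* Return to $\mathfrak M$. By Lemma 1, a block of $x$ determines a factor of $\sigma(x)$, its *value*. Having a given value is an existential condition. Corresponding blocks have equal values, because $\sigma$ solves the equations. By induction along a coded chain of correspondences, equivalent blocks have equal values. So $B$ has the value $s_{y(B)}$, where $s_y$ denotes the value of the first block of $y$.

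There are only finitely many strings $s_y$, at most one for each variable. For each of them, choose a word $\hat s_y$ coded in $N$ with the same length and the same values under the morphisms occurring in $\varphi$. Such a word exists by induction on the length of a prefix of $s_y$, appending one letter at a time. If $s_y$ is a letter, choose that letter.

*The coded solution.* In $N$, let $\tau(x)$ be the concatenation of the words $\hat s_{y(B)}$ over the blocks $B$ of $x$. Keep the values of the integer variables.

Then $\tau$ has the same lengths as $\sigma$, and it satisfies all equations $x=yz$ and $x=c$. By induction on $j$, the prefixes of $\sigma(x)$ and $\tau(x)$ formed by the first $j$ blocks have equal $\mu$-values. So $\tau$ also satisfies the membership atoms, and it solves $\varphi$ in $W(N)$. ∎

*Proof of Theorem 1.* Statement 1 implies statement 3 by Proposition 1, the provability of $D_d$ in $I\Sigma_1$, and (F1). Statement 3 implies statement 2 by Propositions 3 and 4, since a solution in a model of SI yields a model of $I\Sigma_1+\mathrm{Sat}(\varphi)$. Statement 2 implies statement 1 by Proposition 2. ∎

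## 6 Consequences

### 6.1 Other Solvers and Recursive Functions

**Corollary 1.** Let $\mathcal A$ be an algorithm such that PRA proves that its UNSAT answers are correct. Every formula on which $\mathcal A$ answers UNSAT has a cyclic refutation. In particular, the calculus is complete for every fragment decided by such an algorithm.

*Proof.* PRA verifies the finite run of $\mathcal A$ on $\varphi$, and hence proves $\mathrm{Unsat}(\varphi)$. Apply Theorem 1. ∎

Termination of $\mathcal A$ need not be provable in PRA. We expect the soundness proofs of the standard procedures, such as recompression [14], to formalise in $I\Sigma_1$, which suffices by (F1). We do not carry out those formalisations here.

**Corollary 2.** Extend the calculus by any of the following:

- primitive recursive functions and predicates on strings and integers;
- universal axioms provable in $I\Sigma_1$, such as the defining equations of these functions;
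- rules with children $\Gamma,\psi_i(\bar t,\bar y)$ for $1\le i\le l$, where $\bar y$ is fresh and $I\Sigma_1\vdash\forall\bar x\exists\bar y\bigvee_i\psi_i(\bar x,\bar y)$.

A formula of the original logic that is refutable in the extension is refutable in the original calculus.

*Proof.* Repeat the proof of Proposition 1 in $I\Sigma_1$. By (F1), the successor of a configuration is still primitive recursive. The sequence $v_i$ then contradicts Dickson's lemma (F4). So $I\Sigma_1\vdash\mathrm{Unsat}(\varphi)$, and Theorem 1 applies. ∎

This covers splitting by Levi's lemma, letter counts, `replaceAll` and string–integer conversion. Such functions let one state more problems, but they refute no additional formula of the original logic.

### 6.2 Limits

**Corollary 3.** From a $\Pi_1$ sentence $\vartheta$ one can compute a formula $\varphi_\vartheta$ that is unsatisfiable if and only if $\vartheta$ is true, and has a cyclic refutation if and only if $\mathrm{PRA}\vdash\vartheta$. In particular, $\varphi_{\mathrm{Con(PRA)}}$ is unsatisfiable and has no cyclic refutation.

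*Proof.* By (F2), $\neg\vartheta$ is equivalent in EA to the solvability in nonnegative integers of a system of equations $x=1$, $x+y=z$ and $xy=z$. Replace each product by Mul, with fresh free variables for its witnesses. This gives $\varphi_\vartheta$.

In any $W(N)$ with $N\models I\Sigma_1$, the formula Mul defines the multiplication of $N$, since both operations satisfy the same recursion. Hence $I\Sigma_1\vdash\vartheta\leftrightarrow\mathrm{Unsat}(\varphi_\vartheta)$. Apply (F1) and Theorem 1. The last claim is Gödel's second incompleteness theorem. ∎

**Theorem 2.** For every $k$, some formula has a cyclic refutation but has none with at most $k$ measures per node.

*Proof.* Let $\eta$ be the $\Pi_2$ sentence saying that $\mathrm{Mul}(x,y,xy)$ has coded witnesses for all $x,y$. We have just seen that $I\Sigma_1\vdash\eta$. Put
$$E=\mathrm{EA}+D_{2^k+2}+\eta,\qquad\varphi=\varphi_{\mathrm{Con}(E)}.$$
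By (F5), $I\Sigma_1\vdash\mathrm{Con}(E)$. So $\varphi$ has a cyclic refutation, by (F1) and Corollary 3.

By (F2) and $\eta$, the theory $E$ proves $\neg\mathrm{Con}(E)\to\mathrm{Sat}(\varphi)$. If $\varphi$ had a refutation with at most $k$ measures per node, Proposition 1 would give $E\vdash\mathrm{Unsat}(\varphi)$, and hence $E\vdash\mathrm{Con}(E)$. Since $E$ is true, this contradicts Gödel's theorem. ∎

## 7 Related Work

**Cyclic Proofs for Strings.** Unfolding with back-links for this logic comes from Le [17,18]. Trinh, Chu and Jaffar [31] use a related pruning of non-minimal subproblems. Our calculus adds free case splits and generalisation, and makes the progress condition explicit. Theorem 1 is therefore about the proof method, and does not assert termination of the search procedure in [17].

Lin and Majumdar [21] decide regular-oriented equations with lengths by accelerating Nielsen cycles. Hague et al. [11] show that regular constraint propagation is incomplete, even with Nielsen transformations and cuts on regular constraints. We know of no earlier exact characterisation of a cyclic calculus on the whole logic.

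**Undecidability.** Undecidability was announced by Li (as reported in [24]) and by Gambhir [10], and given another proof by Mansutti and Starchak [24]. Section 5.3 builds on their ideas. The three-period words go back to Castelli, Mignosi and Restivo [6] and to Justin [15]. Their use here, and the three tests for the Tribonacci orbit, are from [24]. Tests by commuting matrices also appear in [10]. Comparing two consecutive scales follows Pheidas [26] and [10], and obtaining bounded products from divisibility follows Lipshitz [22].

Our addition at this point is that existential induction on strings proves a definition of this kind total and single-valued. Definability in the standard model does not give this. The blocks of Section 5.4 are a version of the classical factorisation of a solution through a principal one.

**Cyclic Arithmetic and Weak Induction.** Brotherston and Simpson [5] asked whether cyclic proofs and explicit induction are equivalent. They are not in general [3], but they are in the presence of arithmetic [4,28]. Das [8] showed that cyclic proofs over $\Sigma_n$ formulas and $I\Sigma_{n+1}$ have the same $\Pi_{n+1}$ consequences. Shamkanov [27] studies cyclic proofs in equational PRA. These arithmetical results start with multiplication or with all primitive recursive functions, whereas our language has neither, and has no bounded quantifiers.

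Proposition 2 is in the spirit of Das's translation and of model-theoretic proofs of Parsons' theorem [2]. The use of sums over cycles in Proposition 1 is known from size-change termination [7]. Hetzl and Vierling [13] showed that quantifier-free induction on lists fails to prove right cancellation, which illustrates the gap between open and existential induction.

## 8 Conclusion and Future Work

Over at least two letters, cyclic proofs with quantifier-free lemmas refute exactly those string formulas whose unsatisfiability is provable in PRA. Primitive recursive string functions add nothing to this power, while the number of progress measures cannot be bounded.

Because refutations are checkable, one can be found by search whenever it exists. Our argument uses compactness, however, and says nothing useful about its size. It remains open whether the calculus simulates PRA with polynomial overhead. It would also be useful to identify the exact strength of refutations with a single measure, which are the closest to those that solvers construct.

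## References

1. P. A. Abdulla, M. F. Atig, B. P. Diep, L. Holík, P. Janků. Chain-free string constraints. ATVA 2019.
2. J. Avigad. Saturated models of universal theories. Ann. Pure Appl. Logic 118, 2002.
3. S. Berardi, M. Tatsuta. Classical system of Martin-Löf's inductive definitions is not equivalent to cyclic proof system. FoSSaCS 2017.
4. S. Berardi, M. Tatsuta. Equivalence of inductive definitions and cyclic proofs under arithmetic. LICS 2017.
5. J. Brotherston, A. Simpson. Sequent calculi for induction and infinite descent. J. Logic Comput. 21, 2011.
6. M. G. Castelli, F. Mignosi, A. Restivo. Fine and Wilf's theorem for three periods and a generalization of Sturmian words. Theoret. Comput. Sci. 218, 1999.
7. M. Codish, V. Lagoon, P. J. Stuckey. Testing for termination with monotonicity constraints. ICLP 2005.
8. A. Das. On the logical complexity of cyclic arithmetic. Log. Methods Comput. Sci. 16, 2020.
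9. H. Gaifman, C. Dimitracopoulos. Fragments of Peano's arithmetic and the MRDP theorem. In *Logic and Algorithmic*, 1982.
10. S. Gambhir. Satisfiability of word equations with length constraints is undecidable. arXiv:2612.13897.
11. M. Hague, A. Jeż, A. W. Lin, O. Markgraf, P. Rümmer. The power of regular constraint propagation. arXiv:2508.19888.
12. P. Hájek, P. Pudlák. *Metamathematics of First-Order Arithmetic*. Springer, 1993.
13. S. Hetzl, J. Vierling. Quantifier-free induction for lists. Arch. Math. Logic 63, 2024.
14. A. Jeż. Recompression: a simple and powerful technique for word equations. J. ACM 63, 2016.
15. J. Justin. On a paper by Castelli, Mignosi, Restivo. RAIRO Theor. Inform. Appl. 34, 2000.
16. R. Kaye. Diophantine induction. Ann. Pure Appl. Logic 46, 1990.
17. Q. L. Le. A decision procedure for string logic with equations, regular membership and length constraints. arXiv:1610.01331.
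18. Q. L. Le. Decidable logics combining word equations, regular expressions and length constraints. arXiv:1805.09123.
19. C. S. Lee, N. D. Jones, A. M. Ben-Amram. The size-change principle for program termination. POPL 2001.
20. D. Leivant. The optimality of induction as an axiomatization of arithmetic. J. Symbolic Logic 48, 1983.
21. A. W. Lin, R. Majumdar. Quadratic word equations with length constraints, counter systems, and Presburger arithmetic with divisibility. Log. Methods Comput. Sci. 17, 2021.
22. L. Lipshitz. Some remarks on the Diophantine problem for addition and divisibility. Bull. Soc. Math. Belg. 33, 1981.
23. G. S. Makanin. The problem of solvability of equations in a free semigroup. Mat. Sbornik 103, 1977.
24. A. Mansutti, M. Starchak. Undecidability of word equations with length constraints via a ternary Euclidean algorithm. arXiv:2612.41401.
25. C. Parsons. On n-quantifier induction. J. Symbolic Logic 37, 1972.
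26. T. Pheidas. An undecidability result for power series rings of positive characteristic. Proc. Amer. Math. Soc. 99, 1987.
27. D. Shamkanov. Cyclic proofs in the equational version of primitive recursive arithmetic. arXiv:2606.07166.
28. A. Simpson. Cyclic arithmetic is equivalent to Peano arithmetic. FoSSaCS 2017.
29. S. G. Simpson. Ordinal numbers and the Hilbert basis theorem. J. Symbolic Logic 53, 1988.
30. S. G. Simpson. *Subsystems of Second Order Arithmetic*, 2nd ed. Cambridge University Press, 2009.
31. M.-T. Trinh, D.-H. Chu, J. Jaffar. Progressive reasoning over recursively-defined strings. CAV 2016.
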